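\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\1{\mathbf{1}}
\def\pen{\mathrm{pen}}
\def\cL{\mathcal{L}}
\def\cV{\mathcal{V}}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}

\begin{document}

\title[Transition density of a hidden Markov chain]{Adaptive estimation of the transition density of a hidden Markov chain without a lower bound on the stationary density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary Markov chain is observed with an additive noise of known distribution. We construct a penalized least squares estimator of its transition density and prove a nonasymptotic oracle inequality. The stationary density $f$ need not be smooth, bounded, or bounded away from zero, and the estimation set may be the whole plane. Let $n^{-\rho}$ be the usual rate for an ordinary smooth noise. For $\rho\neq1/2$, we show that the minimax risk in the squared $L^2$ norm weighted by $f$ has order $n^{-\min(\rho,1/2)}$. We also determine how this risk depends on a lower bound for $f$ when there is one; the estimator adapts to this bound. The minimax rate for a supersmooth noise is obtained as well.
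\end{abstract}

\maketitle

\section{Introduction}

We observe
\begin{equation}
Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n+1.
\end{equation}
Here $(X_i)$ is a real-valued stationary Markov chain, and the errors $\varepsilon_i$ are i.i.d., independent of the chain, with known density $q$. The target is the transition density $\Pi=F/f$, where $f$ and $F$ are the densities of $X_1$ and $(X_1,X_2)$.

Cl\'emen\c{c}on \cite{Cl} treated this problem by wavelet thresholding, for an ordinary smooth noise. Lacour \cite{La} removed a logarithmic factor from his rate and allowed a supersmooth noise. Her main result (Theorem 3) concerns a quotient $\tilde\Pi$ of two adaptive deconvolution estimators $\tilde F$ and $\tilde f$. For $n$ large enough,
\begin{equation}\label{old}
\E\iint_{B^2}(\tilde\Pi-\Pi)^2\le C_1\E\|\tilde F-F\|^2+C_2\E\|\tilde f-f\|^2+C/n .
\end{equation}
This requires that $B$ be compact, that $\Pi$ be bounded on $B^2$, that $f$ be smooth, and that $f\ge f_0>0$ on $B$. The constants $C_1,C_2$ are proportional to $f_0^{-2}$.

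The closest later work is \cite{Lb}, where a least squares contrast removes the smoothness condition on $f$. That paper needs a bounded, ordinary smooth noise density of order $\gamma>3/4$. It still assumes that $f$ is bounded above and below, and $f_0$ enters the estimator. For related problems with independent data, see \cite{CT,HZ}. When the chain is observed without noise, Sart \cite{Sa} obtains the usual rates up to a logarithm, in an empirical Hellinger loss, with no lower bound on $f$.

The purpose of this paper is to remove the lower bound in the presence of noise and to find out what this costs. Since $\Pi(x,\cdot)$ is only determined where $f(x)>0$, we weight the $L^2$ loss by $f$. Suppose that the noise is ordinary smooth of order $\gamma$, and that $\Pi$ has smoothness $(\alpha_1,\alpha_2)$ with harmonic mean $\bar\alpha$. Put
\begin{equation}\label{psi}
\rho=\frac{2\bar\alpha}{2\bar\alpha+4\gamma+2},\qquad
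\psi_n(f_0)=n^{-\rho}+\phi\,(n\phi^2)^{-\rho},\qquad \phi=\max(f_0,n^{-1/2}).
\end{equation}
For $\rho\ne1/2$, we prove that the minimax risk on an interval where $f\ge f_0$ has order $\psi_n(f_0)$, uniformly in small $f_0\ge0$. It is attained by one estimator, which uses neither the smoothness nor $f_0$. For $f_0=0$ the rate is $n^{-\min(\rho,1/2)}$. So the lower bound on $f$ is superfluous if $\bar\alpha<2\gamma+1$, but without it no amount of smoothness gives a rate faster than $n^{-1/2}$. Under a moment condition, the same minimax rate holds on the whole plane. For a supersmooth noise, the usual logarithmic rate holds without any lower bound on $f$. Finally, on the Sobolev classes of \cite{La}, our estimator improves the rate in \eqref{old} by a power of $n$ when the noise is ordinary smooth and $f$ is more than half as smooth as $F$.

The contrast is a weighted form of the one in \cite{Lb}. The new ingredient is the penalty. It acts on the frequency blocks of a candidate $T$ and also on those of $\int T^2(\cdot,y)dy$, so that no Gram matrix has to be inverted. Sums of block norms come from the group Lasso \cite{YL}. Our bound has the ``slow rate or fast rate'' form known for such penalties \cite{KLT,DHL}. Related ideas for linear models with noisy covariates appear in \cite{RT,LW,Hi}.

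Section 2 gives the assumptions and Section 3 defines the estimator. The results are stated in Section 4 and illustrated in Section 5. Section 6 contains the proofs.

\section{Notations and Assumptions}

We write $\|\cdot\|$ for the norm of $L^2(\R)$ or $L^2(\R^2)$, and $t^*(u)=\int e^{-ixu}t(x)dx$ for the Fourier transform, with the analogous definition on $\R^2$. The \emph{spectrum} of a function is the support of its Fourier transform, in the sense of distributions. For $T:\R^2\to\R$ and $g:\R\to[0,\infty)$, let
$$|T|_2^2(x)=\int T^2(x,y)dy,\qquad \|T\|_g^2=\int|T|_2^2(x)g(x)dx .$$
We fix two compact intervals of positive length, $B_0$ and $B$, with $B_0$ in the interior of $B$. We write $\|T\|_{f,B_0}$ when $g=f\1_{B_0}$.

Two assumptions are in force throughout. Both follow from Assumptions A1--A4 of \cite{La}.
\begin{description}
\item[A1] For some $s\ge0$, $b,k_0,k_1>0$ and $\gamma\in\R$, with $\gamma>0$ if $s=0$,
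$$k_0\le |q^*(u)|\,(1+u^2)^{\gamma/2}e^{b|u|^s}\le k_1\qquad(u\in\R).$$
\item[A2] The chain is stationary, and its $\beta$-mixing coefficients satisfy $\beta_l\le Ml^{-6}$ for $l\ge1$, where $M\ge1$ is fixed.
\end{description}
The noise is ordinary smooth if $s=0$ and supersmooth if $s>0$. The next condition is used only in Theorem \ref{lower} and Proposition \ref{plane}.
\begin{description}
\item[A3] If $s=0$, then $q^*$ is $C^\infty$ and each of its derivatives is $O((1+|u|)^{-\gamma})$. If $s>0$, then $\E|\varepsilon_1|^{\eta_0}<\infty$ for some $\eta_0>0$.
\end{description}
The Gamma, Laplace, Gaussian and Cauchy laws satisfy A1 and A3.

Let $\alpha=(\alpha_1,\alpha_2)\in(0,\infty)^2$, $2/\bar\alpha=1/\alpha_1+1/\alpha_2$, $\underline\alpha=\min(\alpha_1,\alpha_2)$ and $r_i=\lfloor\alpha_i\rfloor+1$. Let $\nabla_{i,h}$ be the forward difference of step $h$ in the $i$th variable. The anisotropic ball $\cH(\alpha,L)$ consists of the functions $G$ such that
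$$\sup_x|G|_2(x)\le L,\qquad \sup_x|\nabla_{i,h}^{r_i}G|_2(x)\le L|h|^{\alpha_i}\qquad(h\in\R,\ i=1,2).$$
Smoothness is measured uniformly in $x$, and not in $L^2(dx)$ as in \cite{Lb}, because $f$ may be unbounded. We consider two classes of chains satisfying A2.
\begin{itemize}
\item For $f_0\in[0,1]$, the \emph{local class} $\cP_B(\alpha,L,f_0)$: the function $\Pi$ coincides on $B\times\R$ with an element of $\cH(\alpha,L)$, $\|\Pi\|_f\le L$, and $f\ge f_0$ on $B$. The last condition is void when $f_0=0$.
\item For $p>0$, the \emph{global class} $\cP_\R(\alpha,L,p)$: $\Pi\in\cH(\alpha,L)$ and $\E|X_1|^p\le L$.
\end{itemize}

\section{Estimation procedure}

\subsection{Projection spaces}

Let $I_0=[-1,1]$ and $I_j=\{2^{j-1}<|u|\le2^j\}$ for $j\ge1$. The \emph{blocks} of $t\in L^2(\R)$ and $T\in L^2(\R^2)$ are the orthogonal projections $t_j$ and $T_{jk}$ defined by
$$t_j^*=t^*\1_{I_j},\qquad T_{jk}^*=T^*\1_{I_j\times I_k}.$$
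With them we associate the known numbers
$$Q_j=\sup_{|u|\le2^j}\frac1{|q^*(u)|},\qquad d_j=2^{j(s+1/2)}Q_j,\qquad
\sigma_j=\frac{8d_j}{\sqrt n},\qquad\sigma_{jk}=\frac{8d_jd_k}{\sqrt n}.$$
The estimator is sought in the set $\S_n$ of real functions $T\in L^2(\R^2)$ with spectrum in $[-n,n]^2$ and $\sup_x|T|_2^2(x)\le n$.

\subsection{Weighted contrast}

A \emph{weight} is a continuous function $w:\R\to[0,1]$ with spectrum in $[-n,n]$. It always acts on the first variable. We use two of them.

The \emph{global weight} is $w\equiv1$. To define the \emph{local weight}, fix a probability density $K$ in the Schwartz class with spectrum in $[-1,1]$. Fix also a $C^\infty$ function $w_0:\R\to[0,1]$, equal to $1$ on $B_0$ and supported in the interior of $B$. Then set $w=w_0*(m_nK(m_n\cdot))$, where $m_n=n$ if $s=0$ and $m_n=\min(n,(\ln n)^{1/(2s)})$ if $s>0$. For large $n$ and every $r>0$, this weight satisfies
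\begin{equation}\label{w}
w\ge\tfrac12\text{ on }B_0,\qquad \int w\le|B|,\qquad|w^*|\le|w_0^*|,\qquad \sup_{B^c}w+\int_{B^c}w\le C_rm_n^{-r}.
\end{equation}

For $t,T\in L^2$ with compact spectrum, define $v_t$ and $V_T$ as in \cite{La} by
$$v_t^*(u)=\frac{t^*(u)}{q^*(-u)},\qquad V_T^*(u,v)=\frac{T^*(u,v)}{q^*(-u)q^*(-v)}.$$
Write $X$ for the whole chain. Since $\E[e^{iuY_k}\mid X]=e^{iuX_k}q^*(-u)$ and the errors are independent, Fourier inversion gives
\begin{equation}\label{unb}
\E[v_t(Y_k)\mid X]=t(X_k),\qquad\E[V_T(Y_k,Y_{k+1})\mid X]=T(X_k,X_{k+1}).
\end{equation}
If $T\in\S_n$, then $w|T|_2^2$ belongs to $L^1\cap L^2$ and has spectrum in $[-3n,3n]$. We can therefore define
$$\Gamma_n(T)=\frac1n\sum_{i=1}^n\Big[v_{w|T|_2^2}(Y_i)-2V_{wT}(Y_i,Y_{i+1})\Big].$$
By \eqref{unb}, $\E\Gamma_n(T)=\|T-\Pi\|_{wf}^2-\|\Pi\|_{wf}^2$ whenever the last norm is finite.

\subsection{Estimation of $\Pi$}

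The penalty is
$$\pen(T)=2\sum_{j,k}\sigma_{jk}\|(wT)_{jk}\|+\sum_j\sigma_j\|(w|T|_2^2)_j\|+\frac{\|T\|_w^4}{\sqrt n}.$$
Only indices $j,k\le J:=\lceil\log_2(3n)\rceil$ contribute. The criterion $\Gamma_n+\pen$ is $L^2$-continuous on $\S_n$, and the quartic term makes it bounded below. Fix a dense sequence in $\S_n$, and let $\hat\Pi$ be its first term such that
$$\Gamma_n(\hat\Pi)+\pen(\hat\Pi)\le\inf_{\S_n}(\Gamma_n+\pen)+1/n.$$
This estimator is measurable and depends only on the data, $q$ and $w$. The criterion need not be convex, and we make no claim about its computational cost.

\section{Results}

The first theorem takes the place of \eqref{old}. We use the convention $1/0=\infty$, and empty sums are zero.

\begin{thm}\label{oracle}
Assume A1--A2. Let $n\ge2$ and let $w$ be any weight. Let $f_0\in[0,1]$ and the integer $m\ge0$ satisfy
\begin{equation}\label{adm}
\int w\,(f_0-f)_+\le n^{-2},\qquad\sum_{j<m}2^{j/2}\sigma_j\le\frac{f_0}{32}.
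\end{equation}
Then, for every $T\in\S_n$,
\begin{multline*}
\E\|\hat\Pi-\Pi\|_{wf}^2\le3\|T-\Pi\|_{wf}^2+128\,(\cV_1+\cV_2)\\
+C\min\Big\{\frac{(1+\|T\|_w)^4}{\sqrt n},\frac{(1+\|T\|_w)^6}{nf_0}\Big\},
\end{multline*}
where $C$ depends only on $q$ and $M$, and
\begin{align*}
\cV_1&=\sup_x|T|_2^2(x)\sum_{j<m}\frac{\sigma_j^2}{f_0}+\sum_{j\ge m}\sigma_j\|(w|T|_2^2)_j\|,\\
\cV_2&=\sum_{j,k}\min\Big\{\sigma_{jk}\|(wT)_{jk}\|,\frac{\sigma_{jk}^2}{f_0}\Big\}.
\end{align*}
\end{thm}

The choice $f_0=0$, $m=0$ always satisfies \eqref{adm}, so the theorem needs no condition on $f$. The pair $(f_0,m)$ appears only in the bound. The estimator thus benefits from any lower bound that happens to hold. We now deduce rates, with $\rho$, $\phi$ and $\psi_n$ as in \eqref{psi}.

\begin{thm}\label{rates}
Assume A1. Use the local weight on $\cP_B=\cP_B(\alpha,L,f_0)$ and the global weight on $\cP_\R=\cP_\R(\alpha,L,p)$. The following bounds hold for all $n\ge2$ and $f_0\in[0,1]$, with $C$ independent of $n$ and $f_0$.
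\begin{enumerate}
\item If $s=0$ and $\rho\ne1/2$, then
$$\sup_{\cP_B}\E\|\hat\Pi-\Pi\|_{f,B_0}^2\le C\psi_n(f_0).$$
If $\rho=1/2$, the bound is $Cn^{-1/2}\ln(e/\phi)$.
\item If $s=0$, $0<\rho'\le\rho$ and $\rho'<p/(2p+4)$, then
$$\sup_{\cP_\R}\E\|\hat\Pi-\Pi\|_f^2\le Cn^{-\rho'}.$$
\item If $s>0$, both suprema are at most $C(\ln n)^{-2\underline\alpha/s}$.
\end{enumerate}
\end{thm}

All $\alpha_1,\alpha_2>0$ are allowed, and all $\gamma>0$ when $s=0$. The next theorem gives the corresponding lower bounds.

\begin{thm}\label{lower}
Assume A1 and A3, and fix $\alpha$ and $p$. There are $L_0,\phi_0,n_0,c>0$ such that, for $L\ge L_0$, $0\le f_0\le\phi_0$ and $n\ge n_0$,
$$\inf_{\bar\Pi}\sup_{\cP_B\cap\cP_\R}\E\|\bar\Pi-\Pi\|_{f,B_0}^2\ge
\begin{cases}c\,\psi_n(f_0)&\text{if }s=0,\\ c\,(\ln n)^{-2\underline\alpha/s}&\text{if }s>0.\end{cases}$$
The infimum is over all estimators based on $Y_1,\dots,Y_{n+1}$.
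\end{thm}

The term $\phi(n\phi^2)^{-\rho}$ can be read as follows. In a region where $f=\phi$, a change of $\Pi$ is multiplied by $\phi$ in $F$. The density of the observations need not be small there, because the noise brings in points from elsewhere. The effective sample size is then $n\phi^2$, whereas it would be $n\phi$ without noise.

On the whole plane, Theorem \ref{rates}(2) is optimal when $\rho<1/2$ and $p>4\rho/(1-2\rho)$. For $\rho\ge1/2$, its exponent tends to $1/2$ as $p\to\infty$. A variant of the estimator reaches this limit.

\begin{prop}\label{plane}
Assume A1 and A3 with $s=0$. There is an estimator $\check\Pi$, depending only on the data and $q$, such that for all $L$ and all $\alpha$ with $\rho>1/2$,
$$\sup_{\cP_\R(\alpha,L,6)}\E\|\check\Pi-\Pi\|_f^2\le Cn^{-1/2}.$$
\end{prop}

We finally return to the ordinary smooth classes of \cite{La}. They are balls for the norms
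$$\|t\|_{(a)}^2=\int|t^*|^2(1+u^2)^adu,\qquad\|T\|_{(a,a')}^2=\iint|T^*|^2(1+u^2)^a(1+v^2)^{a'}dudv.$$

\begin{cor}\label{sob}
Assume A1--A2, $f\ge f_0>0$ on $B$, $\|f\|_{(\delta)}\le L$ and $\|F\|_{(\Delta,\Delta)}\le L$, where $\delta,\Delta>1/2$. Let $\mu=\min(\delta,\Delta)$ and $\iota=\1_{\{\delta\ge\Delta\}}$. With the local weight,
$$\E\iint_{B_0\times\R}(\hat\Pi-\Pi)^2\le\begin{cases}C\big((\ln n)^\iota/n\big)^{2\mu/(2\mu+2\gamma+1)}&\text{if }s=0,\\ C(\ln n)^{-2\mu/s}&\text{if }s>0,\end{cases}$$
where $C$ may depend on $f_0$.
\end{cor}

For $s>0$ this is the rate of \cite{La}. For $s=0$, inequality \eqref{old} gives
$$n^{-2\Delta/(2\Delta+4\gamma+2)}+n^{-2\delta/(2\delta+2\gamma+1)}.$$
On any interval $B_0$ interior to $B$, our rate is never slower, and it is faster by a power of $n$ when $\delta>\Delta/2$. This does not contradict the lower bound of \cite{Cl}, which concerns isotropic balls. The norm $\|\cdot\|_{(\Delta,\Delta)}$ measures mixed smoothness, and the gain is the familiar one from hyperbolic approximation; see for instance \cite{BPP}.

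Two limitations remain. At $\rho=1/2$, our local bounds differ by the factor $\ln(e/\phi)$, and our global bounds do not match either. Also, when $f$ and $F$ are both supersmooth and $f\ge f_0>0$, we do not claim to improve the rates of \cite{La}.

\section{Examples}

\subsection{Autoregressive process}

Let $X_{i+1}=\vartheta X_i+\eta_{i+1}$ with $|\vartheta|<1$ and i.i.d. Gaussian or Laplace innovations. The chain is geometrically $\beta$-mixing and has moments of all orders. Since $f$ tends to $0$ at infinity, the results of \cite{La,Lb} apply only on compact sets.

Take a Laplace noise, so that $\gamma=2$. Laplace innovations give $\alpha_1=\alpha_2=3/2$, and hence $\E\|\hat\Pi-\Pi\|_f^2=O(n^{-3/13})$ on the whole plane. Gaussian innovations allow every $\alpha$, and hence $\E\|\check\Pi-\Pi\|_f^2=O(n^{-1/2})$.

\subsection{Stochastic volatility model}

Suppose that we observe $e^{X_i/2}N_i$, where the $N_i$ are i.i.d. standard Gaussian variables independent of the chain. Taking the logarithm of the square gives our model with $s=1$ and $\gamma=0$ (see \cite{La}). For the two chains above, the risk on the whole plane is $O((\ln n)^{-3})$ with Laplace innovations. With Gaussian innovations it is $O((\ln n)^{-r})$ for every $r$.

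\subsection{An irregular stationary density}

Let $g_0$ be a $C^\infty$ density with compact support outside $B$. Let $g_1$ be any square integrable density on $B$. Put $\Pi(x,\cdot)=g_0$ for $x\in B$ and $\Pi(x,\cdot)=(g_0+g_1)/2$ otherwise. This chain is uniformly ergodic, and $f=(2g_0+g_1)/3$. For every $\alpha$, it belongs to $\cP_B(\alpha,L,0)$ for suitable $L$ and $M$. Thus the local classes contain chains for which $f$ is unbounded on $B$, or vanishes on a dense open subset of $B$.

\section{Proofs}

We write $\lambda=n^{-1/2}$. The positive constants $c$ and $C$ may change from line to line.

\subsection{Proof of Theorem \ref{oracle}}

Define
\begin{align*}
\xi_j&=\sup_t\Big|\frac1n\sum_{i=1}^nv_t(Y_i)-\int tf\Big|,\\
\xi_{jk}&=\sup_S\Big|\frac1n\sum_{i=1}^nV_S(Y_i,Y_{i+1})-\iint SF\Big|,
\end{align*}
where the suprema are over real functions $t=t_j$ and $S=S_{jk}$ of norm at most $1$. Let
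$$Z=\sqrt n\sum_{j,k\le J}(\xi_{jk}-\sigma_{jk})_++\sqrt n\sum_{j\le J}2^{j/2}(\xi_j-\sigma_j)_+.$$
The probabilistic part of the argument is the following proposition.

\begin{prop}\label{dev}
Under A1--A2, on a possibly enlarged probability space, there is an event $\Omega$ such that $P(\Omega^c)\le2Mn^{-2}$ and $\E[Z^3\1_\Omega]\le C$. The constant depends only on $q$ and $M$.
\end{prop}

Write $\cL(T)=\|T-\Pi\|_{wf}^2$, which we may assume finite. Put
$$E=\hat\Pi-T,\qquad t=\|E\|_w,\qquad\tau=\|T\|_w,$$
$$g=w|\hat\Pi|_2^2-w|T|_2^2=2w\int TE\,dy+w|E|_2^2.$$
Since $w^2\le w$, we have $\sum_{j,k}\|(wE)_{jk}\|^2\le t^2$. Parseval's formula gives $\|h_j\|\le2^{j/2}\int|h|$ for any $h\in L^1\cap L^2$. Hence
\begin{equation}\label{g}
\|g_j\|\le2^{j/2}(2\tau t+t^2),\qquad\|g_j\|\le2t\sup_x|T|_2+2^{j/2}t^2.
\end{equation}
By the definition of $\hat\Pi$,
$$\cL(\hat\Pi)\le\cL(T)+\frac1n+2\sum_{j,k}\xi_{jk}\|(wE)_{jk}\|+\sum_j\xi_j\|g_j\|+\pen(T)-\pen(\hat\Pi).$$
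To each block we apply the inequality
$$\|x'-x\|+\|x\|-\|x'\|\le2\min(\|x\|,\|x'-x\|).$$
For the quartic term, let $u=\langle T,E\rangle_w$, so that $|u|\le\tau t$. Then
$$\|T+E\|_w^4-\tau^4\ge-4\tau^3t+2u^2+(2u+t^2)^2\ge-4\tau^3t+t^4/3.$$
Using the first bound in \eqref{g}, we obtain
\begin{multline}\label{basic}
\cL(\hat\Pi)\le\cL(T)+\frac1n+4\sum_{j,k}\sigma_{jk}\min\big(\|(wT)_{jk}\|,\|(wE)_{jk}\|\big)\\
+2\sum_j\sigma_j\min\big(\|(w|T|_2^2)_j\|,\|g_j\|\big)+\lambda\big(At+Zt^2-t^4/3\big),
\end{multline}
where $A=2Z(1+\tau)+4\tau^3$.

Since $4\sigma x\le f_0x^2/16+64\sigma^2/f_0$, the term with the double sum is at most $64\cV_2+f_0t^2/16$. By \eqref{adm} and the second bound in \eqref{g},
$$2\sum_{j<m}\sigma_j\|g_j\|\le4t\sup_x|T|_2\Big(\sum_{j<m}\sigma_j^2\Big)^{1/2}+\frac{f_0t^2}{16}.$$
Here the blocks of $2w\int TE\,dy$ are summed by the Cauchy--Schwarz inequality, this function having norm at most $2t\sup_x|T|_2$. So the term of \eqref{basic} with the single sum is at most $64\cV_1+f_0t^2/8$. The last term is at most $\mathcal R+f_0t^2/16$, where
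$$\mathcal R=\sup_{x\ge0}\big\{\lambda(Ax+Zx^2-x^4/3)-f_0x^2/16\big\}.$$
As $|E|_2^2\le4n$, condition \eqref{adm} gives
$$f_0t^2\le\|E\|_{wf}^2+4/n\le2\cL(\hat\Pi)+2\cL(T)+4/n.$$
Inserting these bounds in \eqref{basic} yields
\begin{equation}\label{path}
\cL(\hat\Pi)\le3\cL(T)+128(\cV_1+\cV_2)+2\mathcal R+4/n.
\end{equation}

We bound $\mathcal R$ in two ways. Dropping the term containing $f_0$ gives
$$\mathcal R\le C\lambda(A^{4/3}+Z^2)\le C\lambda(1+\tau)^4(1+Z^2).$$
If $f_0>0$, splitting that term into two halves gives
$$\mathcal R\le\frac{8\lambda^2A^2}{f_0}+\frac34\lambda Z^2\1_{\{\lambda Z>f_0/32\}}\le\frac{\lambda^2(8A^2+24Z^3)}{f_0}.$$
We use \eqref{path} on $\Omega$, and $\cL(\hat\Pi)\le2\cL(T)+8n$ on $\Omega^c$. Taking expectations and applying Proposition \ref{dev} proves the theorem. \qed

\subsection{Proof of Proposition \ref{dev}}

As in \cite{Vi,La}, we combine a coupling with Talagrand's inequality. Let $U_i=(Y_i,Y_{i+1})$. For $l\ge2$, the $\beta$-mixing coefficient of $(U_i)$ at lag $l$ is at most $\beta_{l-1}$. Cut $\{1,\dots,n\}$ into consecutive segments of length $q_n=\lceil n^{3/7}\rceil$, the last one possibly shorter.

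Berbee's lemma (see \cite{Vi}) provides a copy of $(U_i)$ on each segment, which differs from the original with probability at most $\beta_{q_n}$. The copies on odd segments are independent, and so are those on even segments. Let $\Omega$ be the event that all copies equal the originals. Then $P(\Omega^c)\le2n^{4/7}Mn^{-18/7}=2Mn^{-2}$.

By A1, there is $\eta\in(0,1/28]$ with $|q^*(u)|\le C|u|^{-2\eta}$. Fix $j,k\le J$ and set $D=2^{(j+k)/2}Q_jQ_k$. Let $S=S_{jk}$ with $\|S\|\le1$. We need three estimates.

\emph{Uniform bound.} Fourier inversion and the Cauchy--Schwarz inequality give $|V_S|\le D$ and $|S|\le2^{(j+k)/2}$. Thus a real orthonormal basis $(S_a)$ of the block space satisfies $\sum_aV_{S_a}^2\le D^2$ and $\sum_aS_a^2\le2^{j+k}$.

\emph{Variance.} The characteristic function of $U_1$ is bounded in modulus by $|q^*(u)q^*(v)|$. Expand $V_S^2$ as a double Fourier integral and apply Young's convolution inequality. This gives
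$$\E V_S^2(U_1)\le CQ_j^2Q_k^2\int_{|u|\le2^{j+1}}|q^*|\int_{|v|\le2^{k+1}}|q^*|\le CD^24^{-\eta(j+k)}.$$
The covariance of $(V_S(U_i))$ at lag $l\ge2$ is bounded by this quantity and by $2D^2\beta_{l-1}$, hence by their geometric mean. Since $\sum_l\beta_l^{1/2}<\infty$, the sum over a segment of length $N$ has variance at most $CND^22^{-\eta(j+k)}$.

\emph{Mean of the supremum.} For $|i-i'|\le1$, the sum $\sum_a\mathrm{Cov}(V_{S_a}(U_i),V_{S_a}(U_{i'}))$ is at most $D^2$. For $|i-i'|\ge2$, conditional independence and \eqref{unb} show that it equals
$$\sum_a\mathrm{Cov}\big(S_a(X_i,X_{i+1}),S_a(X_{i'},X_{i'+1})\big)\le2\cdot2^{j+k}\beta_{|i-i'|-1}.$$
The inequality holds because the kernel $\sum_aS_a(z)S_a(z')$ is bounded by $2^{j+k}$. Now form the centred sum of the copies of $V_S(U_i)$ over the odd segments, and let $W$ be the supremum of its modulus over $S$. The square of $W$ is the sum over $a$ of the squared centred sums for $S_a$. Hence $\E W\le\sqrt nH$, where $H^2=3D^2+C2^{j+k}$.

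We apply Lemma \ref{tal} to the segment sums, which are bounded by $2q_nD$. Note that $q_n/\sqrt n\le2n^{-1/14}\le C2^{-\eta(j+k)}$, since $2^J\le6n$. The even segments are treated in the same way. We obtain
\begin{equation}\label{tail}
P\big(\{\sqrt n\,\xi_{jk}\ge4x\}\cap\Omega\big)\le2\exp\big(-c\,2^{\eta(j+k)}x/D\big)\qquad(x\ge H).
\end{equation}
Since $Q_j\ge1$ and $Q_j\to\infty$, we have $H\le2D$ outside a finite set of pairs $(j,k)$ that depends only on $q$ and $M$. Outside this set, integrate \eqref{tail} from $x=2d_jd_k=2^{1+s(j+k)}D$ to get
$$\big(\E[n^{3/2}(\xi_{jk}-\sigma_{jk})_+^3\1_\Omega]\big)^{1/3}\le CD\exp\big(-c\,2^{(\eta+s)(j+k)}\big).$$
These bounds are summable over all $j,k$, because $\ln D\le C(1+j+k)+2b2^{s(j+k)}$. For each exceptional pair, \eqref{tail} bounds the same moment by a constant.

The argument applies to $\xi_j$ after deleting the second coordinate, with $D=2^{j/2}Q_j$. The extra factor $2^{j/2}$ in $Z$ does not affect summability. Minkowski's inequality completes the proof. \qed

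\subsection{Proof of Theorem \ref{rates}}\label{prates}

Since $|\hat\Pi|_2^2\le n$, bounded values of $n$ only affect the constants. We assume that $n$ is large.

\emph{Choice of $T$.} Let $G\in\cH(\alpha,L)$ coincide with $\Pi$ on $B\times\R$ in the local case, and everywhere in the global case. Put $a_l=2^{l/\alpha_1}$ and $a_l'=2^{l/\alpha_2}$, and write $G=\sum_lG_l$ as in Lemma \ref{jack}.

Fix an integer $k_*\ge\max(1,p/4)$, with $k_*=1$ in the local case. Let $\varphi(x)=\sin(x)/x$ and
$$\chi(x)=1-\big(1-\varphi^2(x/(2k_*))\big)^{k_*}.$$
Then $\chi\in L^2$, its spectrum lies in $[-1,1]$, and $0\le1-\chi(x)\le\min(1,|x|^{2k_*})$. For an integer $N$ and numbers $R_l\ge1$, set
$$H_l=\chi(x/R_l)\,G_l,\qquad T=\sum_{l\le N}H_l,\qquad h_l=\Big|\sum_{i\le l}H_i\Big|_2^2-\Big|\sum_{i<l}H_i\Big|_2^2.$$
We have $\sup_x|T|_2\le C$, $|T|_2^2=\sum_{l\le N}h_l$, and $|h_l|\le C|H_l|_2\le C2^{-l}\chi(\cdot/R_l)$. The spectrum of $H_l$ lies in $[-2a_l,2a_l]\times[-a_l',a_l']$, and that of $h_l$ in $[-4a_l,4a_l]$.

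In the local case, \eqref{w} and $\|\Pi\|_f\le L$ give $\|T\|_w\le C$ and, for every $r$,
\begin{equation}\label{bloc}
\|T-\Pi\|_{wf}\le C2^{-N}+C\sum_{l\le N}2^{-l}R_l^{-1}+C_rm_n^{-r}.
\end{equation}
In the global case, $(1-\chi(x))^2\le|x|^p$ gives
\begin{equation}\label{bglob}
\|T-\Pi\|_f\le C2^{-N}+C\sum_{l\le N}2^{-l}R_l^{-p/2},\qquad\|H_l\|+\|h_l\|\le C2^{-l}R_l^{1/2}.
\end{equation}

When $s=0$, put $\nu=\gamma+1/2$ and $\zeta=\nu/\alpha_1+\nu/\alpha_2$. Then
$$\rho=\frac1{1+\zeta},\qquad(a_la_l')^\nu=2^{l\zeta},\qquad\sigma_j\le C\lambda2^{j\nu},\qquad\sigma_{jk}\le C\lambda2^{(j+k)\nu}.$$
As $\rho/\alpha_i<1/\nu<2$, we have $T\in\S_n$ whenever $2^N\le n^{\rho/2}$. We write
$$\Sigma_l=\sum_{j,k}\sigma_{jk}\|(wH_l)_{jk}\|+\sum_j\sigma_j\|(wh_l)_j\|.$$

\emph{Proof of (1).} Take $R_l=n$, and let $N$ be the largest integer with $\lambda2^{N(1+\zeta)}\le1$. By \eqref{bloc}, $\|T-\Pi\|_{wf}^2\le Cn^{-\rho}$. The block $(wH_l)_{jk}$ vanishes if $2^k>2a_l'$. Moreover, for every $r$,
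\begin{equation}\label{blocks}
\|(wH_l)_{jk}\|+\|(wh_l)_j\|\le\begin{cases}C2^{-l}&\text{always},\\ C_r2^{-l}2^{-jr}&\text{if }2^j>16a_l.\end{cases}
\end{equation}
The first bound uses $\|w\|\le C$. In the second case, only the part of $w$ with frequencies $|u|>2^{j-2}$ contributes, and its $L^2$ norm is $O(2^{-jr})$ by \eqref{w}. Summing gives $\Sigma_l\le C\lambda2^{l(\zeta-1)}$.

Apply Theorem \ref{oracle} with $(f_0,m)$ replaced by $(0,0)$. Since $w\ge1/2$ on $B_0$, the risk is at most
$$Cn^{-\rho}+C\lambda\sum_{l=0}^N2^{l(\zeta-1)}.$$
This is $O(n^{-\rho})$, $O(\lambda\ln n)$ or $O(\lambda)$ according as $\zeta>1$, $\zeta=1$ or $\zeta<1$. It proves (1) if $\zeta>1$. It also proves (1) if $c_0f_0<\lambda$, for any fixed $c_0\in(0,1]$.

In the remaining case, let $l_0$ be the largest integer with $\lambda2^{l_0(1+\zeta)}\le c_0f_0$. Then $0\le l_0\le N$. Let $m$ be the least integer with $2^m>16a_{l_0}$. Since $(\nu+1/2)/\alpha_1\le2\zeta\le1+\zeta$,
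$$\sum_{j<m}2^{j/2}\sigma_j\le C\lambda2^{l_0(1+\zeta)}\le Cc_0f_0.$$
Together with \eqref{w}, this gives \eqref{adm} if $c_0$ is small enough.

In $\cV_2$, use $\sigma_{jk}^2/f_0$ when $j<m$ and $2^k\le2a'_{l_0}$, and the other term elsewhere. The terms containing $1/f_0$ in $\cV_1+\cV_2$, and the remainder in Theorem \ref{oracle}, total at most
$$C\lambda^22^{2l_0\zeta}/f_0\le C\lambda2^{l_0(\zeta-1)}.$$
In the other terms, each level $l>l_0$ contributes at most $\Sigma_l$. The levels $l\le l_0$ contribute only through $j\ge m$. By \eqref{blocks} with $r>\max(\nu,\alpha_1)$, they total at most $C\lambda2^{l_0\zeta}a_{l_0}^{-r}\le C\lambda2^{l_0(\zeta-1)}$. The risk is therefore at most
$$Cn^{-\rho}+C\lambda\sum_{l=l_0}^N2^{l(\zeta-1)}.$$
Finally, $\lambda2^{l_0(\zeta-1)}\le f_04^{-l_0}\le Cf_0(nf_0^2)^{-\rho}$ and $N-l_0+1\le C\ln(e/f_0)$. This proves (1).

\emph{Proof of (2).} Let $\zeta'=1/\rho'-1\ge\zeta$ and $\kappa=(\zeta'-1)/2$. The hypothesis on $p$ means that $\kappa p>2$. Let $N$ be the largest integer with $\lambda2^{N(1+\zeta')}\le1$, and take $R_l=2^{\kappa(N-l)}$. By \eqref{bglob},
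$$\|T-\Pi\|_f\le C2^{-N},\qquad\|T\|^4\le C2^{2\kappa N},\qquad\Sigma_l\le C\lambda2^{2\kappa l}R_l^{1/2}.$$
Theorem \ref{oracle} with $f_0=m=0$ bounds the risk by $C(4^{-N}+\lambda2^{2\kappa N})\le C4^{-N}\le Cn^{-\rho'}$.

\emph{Proof of (3).} Choose $c_1>0$ with $b(10c_1)^s<1/16$. Take $R_l=n^{1/8}$, and let $N$ be the largest integer with $2^{N/\underline\alpha}\le c_1(\ln n)^{1/s}$. By \eqref{bloc} or \eqref{bglob}, $\|T-\Pi\|_{wf}^2\le C(\ln n)^{-2\underline\alpha/s}$.

The nonzero blocks of $wT$ and $w|T|_2^2$ have $2^j,2^k\le10c_1(\ln n)^{1/s}$. By A1, the corresponding $d_j$ sum to at most $n^{1/16}$. Also $\|T\|+\|w|T|_2^2\|\le Cn^{1/16}$. So, with $f_0=m=0$, all the other terms in Theorem \ref{oracle} are $O(n^{-1/4})$. \qed

\subsection{Proof of Theorem \ref{lower} for an ordinary smooth noise}

It suffices to prove the lower bound $c\phi(n\phi^2)^{-\rho}$, uniformly in $\phi\in[\lambda,\phi_0]$, using chains with $f\ge\phi$ on $B$. The two choices $\phi=\phi_0$ and $\phi=\max(f_0,\lambda)$ then give the result. We perturb a density with polynomial tails, as in Fan \cite{Fa}. The perturbations are placed so that the trajectory splits into independent pairs.

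\emph{The stationary density.} Choose $R$ with $\int_{-R}^Rq\ge0.9$, and let $q_R=q\1_{[-R,R]}$. For a small $\varrho>0$, take an interval $I'=[x_0,x_0+\varrho)\subset B_0$ and put $A=I'+2\varrho\mathbb Z$. A shift by $\varrho$ exchanges $A$ and $A^c$, so
$$|(\1_A-\1_{A^c})*q_R|\le\int|q_R(z+\varrho)-q_R(z)|dz.$$
The right side tends to $0$ with $\varrho$. We can thus fix $\varrho$ so that, everywhere,
$$\1_A*q_R\ge1/3,\qquad\1_{A^c}*q_R\ge1/3,\qquad\1_{I'}*q\le1/6.$$
Let $\omega:\R\to[0,1]$ be $C^\infty$, supported in $I'$, and equal to $1$ on an interval $\mathcal I_1$. Let $\mathcal I_2\subset A^c$ be another interval. Fix an integer $r$ with $2r>p+1$, and define the density
$$g(x)=\phi\,\omega(x)+c_\phi(1-\omega(x))(1+x^2)^{-r}.$$
If $\phi_0$ is small, the normalizing constant $c_\phi$ is bounded above and below, and $g\ge\phi$ on $B$. The $p$th moment of $g$ and each of its Sobolev norms are bounded uniformly in $\phi$. Moreover $\int_Ag\ge c$, $\int_{A^c}g\ge c$, $g\ge c$ on $\mathcal I_2$, and
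\begin{equation}\label{floor}
\min\big((g\1_A)*q,\ (g\1_{A^c})*q\big)(y)\ge c(1+y^2)^{-r}.
\end{equation}

\emph{The transitions.} Let $a=(n\phi^2)^{-\rho/2}\le1$. Cut $\mathcal I_i$ into $N_i=\lceil a^{-1/\alpha_i}\rceil$ cells of equal length $h_i$. Denote the left endpoints by $x_j$ for $i=1$ and by $y_k$ for $i=2$. Let $\Psi\ne0$ be a $C^\infty$ function supported in $(0,1)$, whose moments of orders $0,\dots,\lceil\gamma\rceil+r$ vanish. For $\theta\in\{-1,1\}^{N_1N_2}$, set
$$H_\theta(x,y)=c_0a\sum_{j,k}\theta_{jk}\Psi\Big(\frac{x-x_j}{h_1}\Big)\Psi\Big(\frac{y-y_k}{h_2}\Big),\qquad\Pi_\theta(x,y)=g(y)+H_\theta(x,y).$$
We fix $c_0>0$ so small that $|H_\theta(x,y)|\le g(y)/2$.

Since $\int H_\theta\,dy=0$ and $\int g(x)H_\theta(x,y)dx=0$, the function $\Pi_\theta$ is a transition density with stationary density $g$. As $\mathcal I_1$ and $\mathcal I_2$ are disjoint, the two-step transition density is $g(y)$. So $\beta_l=0$ for $l\ge2$, and A2 holds. Also,
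$$\sup_x|\nabla_{i,h}^{r_i}H_\theta|_2\le Ca\min(1,(N_i|h|)^{r_i})\le C|h|^{\alpha_i}.$$
These chains therefore belong to $\cP_B(\alpha,L,\phi)\cap\cP_\R(\alpha,L,p)$ for $L\ge L_0$.

\emph{The likelihood.} The density of $(X_1,\dots,X_{n+1})$ is
$$\prod_{i=1}^{n+1}g(z_i)\prod_{i=1}^n\Big(1+\frac{H_\theta(z_i,z_{i+1})}{g(z_{i+1})}\Big).$$
Reveal the labels $\1_A(X_i)$ to the statistician. Call $(i,i+1)$ \emph{marked} if $X_i\in A$ and $X_{i+1}\notin A$. Marked pairs are disjoint, and only their factors in the second product can differ from $1$. Since $\iint_{A\times A^c}g(x)H_\theta(x,y)dxdy=0$, the law of the labels does not depend on $\theta$.

Given the labels, the marked pairs and the remaining variables are all independent. The laws of the remaining variables do not depend on $\theta$. Each marked pair has density
$$\frac{(g\1_A)(x)\,(g\1_{A^c})(y)+\phi H_\theta(x,y)}{\int_Ag\int_{A^c}g}.$$
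The numerator is at least half of its first term. Let $\theta$ and $\theta'$ differ in one coordinate. By \eqref{floor}, and since the $x_j,y_k$ are bounded, the $\chi^2$ divergence between the two laws of a noisy marked pair is at most
$$C\phi^2a^2\prod_{i=1,2}\int(1+x^2)^r\big(\Psi(\cdot/h_i)*q\big)^2(x)dx.$$
The Fourier transform of $\Psi(\cdot/h)*q$ is $h\Psi^*(hu)q^*(u)$. By Parseval's formula, Leibniz's rule and A3, the integral with $h=h_i$ is at most
$$Ch^2\sum_{l=0}^r\int|(\Psi^*)^{(l)}(hu)|^2|u|^{-2\gamma}du\le Ch^{2\gamma+1}.$$
The vanishing moments ensure convergence at $0$. The divergence is thus at most
$$C\phi^2a^2(h_1h_2)^{2\gamma+1}\le C\phi^2a^{2/\rho}=C/n.$$
There are at most $n$ marked pairs. So the Kullback divergence between the two laws of the whole sample is at most a constant $C'$.

By Assouad's lemma \cite[Theorem 2.12]{Ts}, every estimator of $\theta$ then has maximal expected Hamming loss at least $N_1N_2e^{-C'}/4$. The summands of $H_\theta$ have disjoint supports. Each has squared norm $c_0^2\|\Psi\|^4\phi a^2h_1h_2$ for $\|\cdot\|_{f,B_0}$. Hence the minimax risk is at least $c\phi a^2=c\phi(n\phi^2)^{-\rho}$. \qed

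\subsection{Proof of Theorem \ref{lower} for a supersmooth noise}

Let $g$ be the convolution of $K$ with a Gaussian density. It is a positive Schwartz density with spectrum in $[-1,1]$. Take $\phi_0=\min(1,\min_Bg)$. For a large constant $C_0$, put $a=(C_0\ln n)^{-\underline\alpha/s}$ and $u_i=a^{-1/\alpha_i}$. Consider
$$\Pi_0(x,y)=g(y),\qquad\Pi_1(x,y)=g(y)\big(1+a\cos(u_1x)\cos(u_2y)\big).$$
For large $n$ we have $u_1,u_2>1$, so both are transition densities with stationary density $g$. The bound $\Pi_1\ge(1-a)g$ gives $\beta_l\le a^l\le l^{-6}$. The finite differences are bounded as in the previous proof, so both chains belong to the class. By the Riemann--Lebesgue lemma, $\|\Pi_1-\Pi_0\|_{f,B_0}^2\ge ca^2$.

Suppose that $u:=\max(u_1,u_2)=u_2$. Pass from the first trajectory density to the second by inserting the factors $1+a\cos(u_1z_i)\cos(u_2z_{i+1})$ in the order $i=1,\dots,n$. The $i$th increment is $g(z_{i+1})\cos(uz_{i+1})$ times a function of the other variables with $L^1$ norm at most $1$. If $u=u_1$, use the reverse order, which isolates $z_i$ instead.

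In both cases, for any $R>0$, the $L^1$ distance between the two laws of the observations is at most
$$n\int\big|(g\cos(u\,\cdot))*q\big|\le n\Big(\sqrt{2R}\,\|g\|\sup_{|v|\ge u-1}|q^*(v)|+CR^{-\eta_0}\Big).$$
We used the Cauchy--Schwarz inequality on $[-R,R]$ and A3 outside. Take $R=n^{2/\eta_0}$. Since $u=(C_0\ln n)^{1/s}$, the bound tends to $0$ if $C_0$ is large. The two-point method \cite[Theorem 2.2]{Ts} gives the lower bound $ca^2$. \qed

\subsection{Proof of Proposition \ref{plane}}

Let $w(x)=\frac12[\varphi^2(x/2)+\varphi^2((x-\pi)/2)]$. This weight has spectrum in $[-1,1]$, and $\bar w=(1+x^2)w$ lies between two positive constants.

Define $\bar v_t$ and $\bar V_S$ by the inverse Fourier integrals for $v_t$ and $V_S$, with the factor $e^{iuy}/q^*(-u)$ replaced by $(1-\partial_u^2)[e^{iuy}/q^*(-u)]$. By A3 the noise has moments of all orders, so we may differentiate under the expectation. Thus \eqref{unb} holds for $\bar v,\bar V$ with the right sides multiplied by $1+X_k^2$. The contrast $\bar\Gamma_n$ built from $\bar v,\bar V$ has mean $\|T-\Pi\|_{\bar wf}^2-\|\Pi\|_{\bar wf}^2$.

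Let $\check\Pi$ minimize $\bar\Gamma_n+\lambda\cN^2$ over $\S_n$ up to $1/n$, where
$$\cN(T)=2\sum_{j,k}(1+j+k)^2d_jd_k\|(wT)_{jk}\|+\sum_j(1+j)^2d_j\|(w|T|_2^2)_j\|.$$
Let $\bar\xi_j,\bar\xi_{jk}$ be the block suprema of the centred empirical means of $\bar v,\bar V$. By A1 and A3, $|\bar V_S(y,y')|\le C(1+y^2)d_jd_k\|S\|$ for $S=S_{jk}$. With $(S_a)$ as in the proof of Proposition \ref{dev}, the kernel $\sum_a\bar V_{S_a}(U_i)\bar V_{S_a}(U_{i'})$ is thus bounded by $Cd_j^2d_k^2(1+Y_i^2)(1+Y_{i'}^2)$.

Integrate this kernel against the difference between the joint law of $(U_i,U_{i'})$ and the product of its marginals. Since $\E Y_1^6\le C$, H\"older's inequality bounds the result by $Cd_j^2d_k^2\beta_{|i-i'|-1}^{1/3}$ if $|i-i'|\ge2$, and by $Cd_j^2d_k^2$ otherwise. Hence $n\E\bar\xi_{jk}^2\le Cd_j^2d_k^2$, and likewise $n\E\bar\xi_j^2\le Cd_j^2$. It follows that
$$\bar Z=\sqrt n\max_{j,k\le J}\Big\{\frac{\bar\xi_{jk}}{(1+j+k)^2d_jd_k},\frac{\bar\xi_j}{(1+j)^2d_j}\Big\}$$
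satisfies $\E\bar Z^2\le C$. Now $|\bar\Gamma_n(T)-\E\bar\Gamma_n(T)|\le\lambda\bar Z\cN(T)$ on $\S_n$. So, for every $T\in\S_n$,
$$\|\check\Pi-\Pi\|_{\bar wf}^2\le\|T-\Pi\|_{\bar wf}^2+2\lambda\cN(T)^2+\lambda\bar Z^2/2+1/n.$$
Take $T$ as in Section \ref{prates}, with $R_l=n$ and $N$ as in the proof of (1). By \eqref{bglob}, $\|T-\Pi\|_f^2\le Cn^{-\rho}\le C\lambda$. The bounds \eqref{blocks} hold for the present $w$. Since $\zeta<1$, they give $\cN(T)\le C\sum_l(1+l)^22^{l(\zeta-1)}\le C$. \qed

\subsection{Proof of Corollary \ref{sob}}

We use two facts about the Sobolev space $H^\mu(\R)$ for $\mu>1/2$ \cite[Section 2.8]{BCD}. It is an algebra embedded in $L^\infty$. Also, composition with a $C^\infty$ function vanishing at $0$ maps its bounded sets to bounded sets.

We may assume that $f_0\le1$ and that $n$ is large. Choose a $C^\infty$ function $\Phi$ with $\Phi(0)=0$ and $\Phi(t)=1/t$ for $t\ge f_0$. Then $G(x,y)=\Phi(f(x))F(x,y)$ equals $\Pi$ on $B\times\R$. The algebra property, applied at each frequency of the second variable, gives $\|G\|_{(\mu,\Delta)}\le C$.

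Let $T$ be obtained by restricting $G^*$ to a bounded symmetric set. The algebra property, applied for each $y$, gives $\|\,|T|_2^2\|_{(\mu)}\le C$. Hence $\sup_x|T|_2\le C$ and $\|T\|_w\le C$. The densities $f$ and $F$ are bounded, and $|\Pi|_2^2f\le\|F\|_\infty$. So \eqref{w} yields
$$\|T-\Pi\|_{wf}^2\le C\|T-G\|^2+C_rm_n^{-r}.$$
If $s>0$, restrict $G^*$ to $\{|u|,|v|\le c_1(\ln n)^{1/s}\}$ and conclude as in the proof of Theorem \ref{rates}(3).

If $s=0$, define the real number $N$ by $4^{N(1+\nu/\mu)}=n/(\ln n)^\iota$. Put
$$\Lambda=\{(j,k):\mu j+\Delta k\le N\},\qquad T=\sum_\Lambda G_{jk},\qquad m=\lceil N/\mu\rceil.$$
Then $T\in\S_n$ and $\|T-G\|^2\le C4^{-N}$. Condition \eqref{adm} holds because $\mu>1/2$ implies $\lambda2^{m(\nu+1/2)}\to0$. Summing geometric series gives
\begin{equation}\label{cross}
\sum_{\mu j+\Delta k\le t}\sigma_{jk}^2\le C\lambda^2\,4^{\nu t/\mu}(1+t)^\iota\qquad(t\ge0).
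\end{equation}
In particular $\sum_\Lambda\sigma_{jk}^2\le C4^{-N}$. Likewise $\sum_{j<m}\sigma_j^2\le C4^{-N}$.

Fix $r>\max(1,\nu/\mu)$. Since $|w^*|\le|w_0^*|$, multiplication by $w$ is bounded on $H^{r\mu}$, uniformly in $n$. In view of the spectra of $T$ and $|T|_2^2$,
$$\|wT\|_{(r\mu,r\Delta)}+\|w|T|_2^2\|_{(r\mu)}\le C2^{(r-1)N}.$$
Use the Cauchy--Schwarz inequality, and then \eqref{cross} with $t=N+1,N+2,\dots$ This gives
$$\sum_{\Lambda^c}\sigma_{jk}\|(wT)_{jk}\|\le C2^{(r-1)N}\Big(\sum_{\Lambda^c}\sigma_{jk}^24^{-r(\mu j+\Delta k)}\Big)^{1/2}\le C4^{-N}.$$
In the same way,
$$\sum_{j\ge m}\sigma_j\|(w|T|_2^2)_j\|\le C\lambda2^{m(\nu-r\mu)}2^{(r-1)N}\le C4^{-N}.$$
Theorem \ref{oracle} now gives $\E\|\hat\Pi-\Pi\|_{wf}^2\le C4^{-N}$. Since $wf\ge f_0/2$ on $B_0$, the corollary follows. \qed

\subsection{Technical Lemmas}

\begin{lem}[Klein and Rio]\label{tal}
Let $\Xi_1,\dots,\Xi_N$ be independent, and let $W=\sup_a|\sum_ig_{a,i}(\Xi_i)|$, where $a$ ranges over a countable set. Assume that $\E g_{a,i}(\Xi_i)=0$, $|g_{a,i}|\le M_1$ and $\sum_i\E g_{a,i}^2(\Xi_i)\le v$. Then, for $x\ge\E W$,
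$$P(W\ge2x)\le\exp\Big(-\frac{x^2}{2v+7M_1x}\Big).$$
\end{lem}

This follows from \cite[Theorem 1.1]{KR}, which gives
$$P(W\ge\E W+x)\le\exp\Big(-\frac{x^2}{2v+4M_1\E W+3M_1x}\Big).$$
In our application the sums are continuous in $S$, so a countable dense subset of the unit ball suffices.

\begin{lem}\label{jack}
Every $G\in\cH(\alpha,L)$ can be written $G=\sum_{l\ge0}G_l$, where $\sup_x|G_l|_2\le C2^{-l}$ and $G_l$ has spectrum in $[-2^{l/\alpha_1},2^{l/\alpha_1}]\times[-2^{l/\alpha_2},2^{l/\alpha_2}]$. The series converges for the norm $\sup_x|\cdot|_2$.
\end{lem}

\emph{Proof of Lemma \ref{jack}:} This is Jackson's classical construction. Set
$$\mathcal J_{i,a}G=G-(-1)^{r_i}\int K(h)\,\nabla_{i,h/a}^{r_i}G\,dh.$$
Expanding the difference shows that $\mathcal J_{i,a}$ is a convolution in the $i$th variable. Its kernel has $L^1$ norm at most $2^{r_i}$ and spectrum in $[-a,a]$. The definition of $\cH(\alpha,L)$ gives $\sup_x|G-\mathcal J_{i,a}G|_2\le Ca^{-\alpha_i}$. Therefore $G^{(l)}=\mathcal J_{1,2^{l/\alpha_1}}\mathcal J_{2,2^{l/\alpha_2}}G$ satisfies $\sup_x|G-G^{(l)}|_2\le C2^{-l}$. Take $G_0=G^{(0)}$ and $G_l=G^{(l)}-G^{(l-1)}$ for $l\ge1$. \qed

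\end{document}
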